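# Almost sure stabilization of the shape and scale of a leaderless bearing-only formation with bounded disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study single-integrator point agents that have aligned frames, measure exact bearings over an undirected graph, and use neither leaders nor communication. Each agent is perturbed by a deterministic bounded measurable function of time whose bound is unknown. Earlier adaptive results restrict the part of the disturbance that rescales the formation, or presuppose that the scale stays in a bounded range. We remove these hypotheses with a randomized adaptive law whose sampling rate $f(t)$ grows at least polynomially and at most exponentially. The target may be any infinitesimally bearing rigid formation with a desired length on one edge, or any connected formation with desired lengths on all edges. For each disturbance and each collision-free initial configuration, almost surely, the agents never collide, the inputs are bounded, and the error in shape and scale is $O((\log f/f)^{1/3})$. No bearing-only controller with bounded inputs and a sampling rate of the same order has a better rate for all such disturbances. No deterministic one with bounded inputs converges for all of them.

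## I. Introduction

Teams of robots often have to hold a geometric pattern while wind or currents act on them. Cameras are attractive sensors for this task, but a camera reports the direction to a neighbor and gives no range. Bearing rigidity theory describes when directions determine the pattern up to translation and scaling, and it leads to almost globally convergent laws for undisturbed agents, as long as they do not collide [1].

Scaling is the weak point of a leaderless formation, because a disturbance can shrink the team to a point without changing any bearing. One remedy is to let leaders fix the scale [2], [3]. Without leaders, the analysis in [4] bounds the bearing error under disturbances. A second remedy is motion, which is well known to make range observable [5], [6]. The laws in [7], [8] stabilize shape and scale in this way. They concern undisturbed agents, need a target whose bearings keep changing, and assume that no collision occurs.

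The closest work is that of Trinh, Nguyen, Tran and Pham [9], who treat a leaderless formation with uniformly continuous disturbances of unknown bound. Their Theorem 3.1 uses displacement measurements. It proves convergence to the desired shape, with convergent adaptive gains, provided that

$$\int_0^t|f_3(\sigma)|\,d\sigma<|s(0)|\quad\text{for all }t\ge0,\tag{1}$$

where $s$ is the signed scale and $f_3$ is the scaling component of the disturbance. Condition (1) excludes every constant disturbance with a nonzero scaling component. Their bearing-only convergence theorems assume (1) together with a lower bound on the distances (Theorem 3.2), or no scaling disturbance (Theorem 4.1), or a priori bounds on the scale (Theorem 4.2). In each case the scale is left to the disturbance.

This paper shows that the scaling disturbance can be rejected from bearings alone. Each agent adds a small random term to its velocity, and correlates it with the changes of its bearings to estimate ranges. The results are as follows.

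1. Theorem 3.1 gives almost sure convergence of shape and scale from every collision-free initial configuration, for every bounded measurable disturbance that is fixed independently of the random terms. Condition (1) is dropped, and positive separation becomes a conclusion. One edge must be given a desired length, and the sampling rate must grow. Theorem 3.2 treats a constant sampling rate when a disturbance bound is known.
2. Theorem 4.1 shows that the convergence rate has the optimal order among sampled bearing-only controllers with bounded inputs, including centralized ones.
3. Proposition 4.1 shows that, for bounded inputs and this class of disturbances, randomization is necessary and finite-time convergence is impossible. For the setting of [9], where the scale is not controlled, Proposition 4.2 gives finite-time convergence from bearings alone, with no condition on gains or distances.

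Several ideas are borrowed. The use of centered random inputs to estimate parameters under arbitrary bounded noise is due to Goldenshluger and Polyak [10] and Granichin [11]. Normalized gradient feedback is studied in [12], and raising a gain while an error persists is the principle behind [2], [9]. The order $(\log N/N)^{1/3}$ is familiar from uniform estimation of Lipschitz functions [13], and our lower bound adapts Le Cam's two-point method [14] to a closed loop.

Section II states the problem. Section III presents and analyzes the control law, and Section IV proves the limitations. Section V gives an example, and Section VI concludes.

## II. Problem formulation

### A. Bearing rigidity theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph on $n\ge2$ vertices, with neighbor sets $\mathcal N_i$. A configuration $p\in\mathbb R^{dn}$, $d\ge2$, stacks the positions $p_i$. Put $z_{ij}=p_j-p_i$ and $g_{ij}=z_{ij}/\|z_{ij}\|$, with $g_{ij}=0$ if $z_{ij}=0$. For a unit vector $g$, let $P_g=I_d-gg^\top$. The centered configuration is $r=p-\mathbf 1_n\otimes\bar p$, where $\bar p$ is the centroid.

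The target $p^*$ consists of distinct points, and starred symbols refer to it. It is *infinitesimally bearing rigid* [1] if the equations $P_{g^*_{ij}}(x_j-x_i)=0$, $(i,j)\in\mathcal E$, have only the solutions $x=\mathbf 1_n\otimes c+\sigma r^*$ with $c\in\mathbb R^d$, $\sigma\in\mathbb R$.

### B. Problem formulation

The agents have aligned coordinate frames and move according to

$$\dot p_i=u_i+w_i(t),\qquad i=1,\dots,n.\tag{2}$$

**Assumption 2.1.** The disturbances $w_i$ are deterministic measurable functions with $\|w_i(t)\|\le\beta$ for all $i$ and $t$. The agents need not know $\beta$.

Every edge carries a desired bearing. The edges of a subset $\mathcal E_s$ also carry a desired length, which is design data known to their endpoints. No length is measured. Let $A_{ij}=I_d$ on $\mathcal E_s$ and $A_{ij}=P_{g^*_{ij}}$ on the other edges. Define the symmetric matrix $L$ by

$$x^\top Lx=\sum_{(i,j)\in\mathcal E}\|A_{ij}(x_j-x_i)\|^2 .$$

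**Assumption 2.2.** $\ker L=\operatorname{im}(\mathbf 1_n\otimes I_d)$.

This says that the constraints determine the target up to translation. It holds if the target is infinitesimally bearing rigid, as in [9], and $\mathcal E_s\ne\emptyset$, since an edge of $\mathcal E_s$ forces $\sigma=0$. It also holds if $\mathcal G$ is connected and $\mathcal E_s=\mathcal E$.

Define

$$\delta=r-r^*,\qquad W=(\delta^\top L\delta)^{1/2},\qquad y=L\delta .$$

Then $y_i=-\sum_{j\in\mathcal N_i}A_{ij}(z_{ij}-z^*_{ij})$, where $A_{ij}z^*_{ij}=0$ outside $\mathcal E_s$. If $\lambda$ is the smallest positive eigenvalue of $L$, then

$$\sqrt\lambda\,\|\delta\|\le W,\qquad \sqrt\lambda\,W\le\|y\|\le\|L\|^{1/2}W,\qquad \|z_{ij}-z^*_{ij}\|\le\sqrt2\,\|\delta\|.\tag{3}$$

**Problem 2.1.** Find a control law in which agent $i$ measures only $g_{ij}$, $j\in\mathcal N_i$, such that $\delta\to0$, the inputs are bounded, and no two agents collide.

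A common translation affects no relative measurement, so it is left free.

### C. Two probabilistic tools

We use the following facts about a filtration $(\mathcal F_k)$; see [15].

*Azuma–Hoeffding inequality.* Let $D_0,\dots,D_{N-1}$ be such that $D_k$ is $\mathcal F_{k+1}$-measurable, $\mathbb E[D_k|\mathcal F_k]=0$ and $|D_k|\le c$, where $c$ is $\mathcal F_0$-measurable. Then $\mathbb P(|\sum_kD_k|>cx\mid\mathcal F_0)\le2e^{-x^2/(2N)}$ for $x>0$.

*Lévy's conditional Borel–Cantelli lemma.* If $B_k\in\mathcal F_{k+1}$ and $\sum_k\mathbb P(B_k|\mathcal F_k)=\infty$ almost surely, then almost surely infinitely many $B_k$ occur.

## III. Adaptive bearing-only formation control with rejection of scaling disturbances

We first describe the law. We then show that its random part reveals the ranges and prevents collisions, and finally prove convergence.

### A. Proposed control law

Fix $\kappa\ge1$ and a nondecreasing sampling rate $f:[0,\infty)\to[3,\infty)$ with $f(t+1)\le\kappa f(t)$. Put

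$$\varepsilon(t)=\left(\frac{\log f(t)}{f(t)}\right)^{1/3}.$$

Each agent divides $[0,\infty)$ into *rounds* according to its own deterministic schedule. A round that starts at $T$ has length $h\le1$ and consists of $N$ *slots* of length $\tau=h/N$, where

$$\kappa^{-1}\le h/\varepsilon(T)\le\kappa,\qquad \kappa^{-1}\le\tau f(T)\le\kappa.\tag{4}$$

For $\kappa\ge2$, one may take $h=\varepsilon(T)$ and $N=\lceil hf(T)\rceil$. The schedules of different agents need not be synchronized.

The remaining parameters are a probing amplitude $a>0$, a step $k_\gamma>0$, a gain limit $\bar\gamma\in(0,\infty]$, and finite initial gains $\gamma_i(0)\in(0,\bar\gamma]$. When nothing is known about $\beta$, take $\bar\gamma=\infty$.

At the start of each of its slots, agent $i$ draws a *probe* $\xi_i$ uniformly from the unit ball of $\mathbb R^d$, independently of all other probes. During the slot it applies

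$$u_i=v_i+a\xi_i,\qquad v_i=-\gamma_i\frac{\hat y_i}{\|\hat y_i\|},\tag{5a}$$

with $v_i=0$ if $\hat y_i=0$. Initially $\hat y_i=0$. The variables $\hat y_i$ and $\gamma_i$ are right-continuous and change only at the ends of rounds, as follows.

Let $\xi^0,\dots,\xi^{N-1}$ be the probes of the round just completed. For $j\in\mathcal N_i$, let $g^0,\dots,g^N$ be the values of $g_{ij}$ at the slot endpoints. With $c_d=(d-1)/(d+2)$, the agent computes

$$S=-\sum_{k=0}^{N-1}(\xi^k)^\top(g^{k+1}-g^k),\tag{5b}$$

$$\hat z_{ij}=\begin{cases}\dfrac{c_d\,ah}{S}\,g^N,&\text{if }S>0\text{ and }\max_k\|g^{k+1}-g^k\|\le\tau/\sqrt h,\\[2mm]0,&\text{otherwise.}\end{cases}\tag{5c}$$

The test on the increments detects a neighbor that is too close for the correlation to be reliable. The agent then sets

$$\hat y_i=-\sum_{j\in\mathcal N_i}A_{ij}(\hat z_{ij}-z^*_{ij}),\tag{5d}$$

$$\gamma_i\leftarrow\min\{\gamma_i+k_\gamma,\bar\gamma\}\quad\text{if }\|\hat y_i\|>\gamma_i^3h\text{ and }\gamma_i^8h\le1.\tag{5e}$$

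The input is piecewise constant, with finitely many jumps in bounded time. Hence the closed loop has a unique solution on $[0,\infty)$.

In this section, $C$, $C_1$ and $f_0$ denote deterministic constants, and $C$ may change from line to line. They depend only on $\mathcal G,\mathcal E_s,p^*,\beta,\kappa,a,k_\gamma$, the initial gains, and the exponent $q$ of Lemma 3.1. The same holds for the constants in $O(\cdot)$ inside proofs.

The function $\varepsilon$ is nonincreasing, smaller than $1$, and satisfies $\varepsilon(t)\le\kappa\varepsilon(t+1)$. By (4),

$$N\ge\kappa^{-2}f(T)^{2/3},\qquad N\varepsilon(T)^2\ge\kappa^{-2}\log f(T).\tag{6}$$

Within a round $[T,T+h]$ of one agent, consecutive round endpoints of any agent are at least $\kappa^{-1}\varepsilon(T+1)\ge\kappa^{-3}h$ apart. So each agent has at most $B=\kappa^3+1$ of them there.

Finally, let $\Gamma(t)=\max\{1,\gamma_1(t),\dots,\gamma_n(t)\}$. This function is nondecreasing, and the last condition in (5e) gives

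$$\Gamma(t)\le C\varepsilon(t)^{-1/8}.\tag{7}$$

### B. Effects of the probes

The first lemma holds at every range, including ranges that the agents can cross within one slot.

**Lemma 3.1 (Range estimation).** Let Assumption 2.1 hold and let $q\ge1$. There are $C$ and $f_0$ such that, for every $j\in\mathcal N_i$ and every round $[T,T+h]$ of agent $i$ with $f(T)\ge f_0$,

$$\|\hat z_{ij}-z_{ij}(T+h)\|\le C\,\Gamma(T)\left(\varepsilon(T)+\sqrt{\varepsilon(T)}\,\|\delta(T)\|\right)\tag{8}$$

with probability at least $1-f(T)^{-q}$.

*Proof.* Write $f,\varepsilon,\Gamma$ for the values at $T$. Put $t_k=T+k\tau$, $z^k=z_{ij}(t_k)$ and $\rho=\|z^0\|$. Throughout the round,

$$\|\dot z_{ij}\|\le V:=2(\Gamma+Bk_\gamma+a+\beta),\qquad 2\le V\le C\Gamma .$$

By (7), $V\sqrt h\le C\varepsilon^{3/8}$. So $V\sqrt h$ and $V\varepsilon$ are as small as we wish when $f_0$ is large.

Let $\mathcal F_k$ be generated by all probes of the other agents, past and future, and by the probes that agent $i$ draws before $t_k$. The positions, estimates and gains up to time $t_k$ are $\mathcal F_k$-measurable, and $\xi^k$ is independent of $\mathcal F_k$. In particular, $\rho$ and $V$ are $\mathcal F_0$-measurable.

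Call a slot *regular* if no round of agent $j$ ends in its interior. This is a deterministic property, and at most $B$ slots lack it. In a regular slot, $v_i$ and $v_j$ keep their values from time $t_k$. Therefore

$$z^{k+1}-z^k=\tau(\omega^k-a\xi^k),\qquad \omega^k\text{ being }\mathcal F_k\text{-measurable}.\tag{9}$$

We condition on $\mathcal F_0$ and distinguish two cases.

*Case 1: $\rho\le4Vh$.* Then $\|z^k\|\le5Vh$ for all $k$. In a regular slot, choose an $\mathcal F_k$-measurable unit vector $e\perp g^k$. If $\|g^{k+1}-g^k\|\le\tau/\sqrt h$, then

$$|e^\top z^{k+1}|=\|z^{k+1}\|\,|e^\top(g^{k+1}-g^k)|\le5V\tau\sqrt h .$$

By (9), this confines $e^\top\xi^k$ to an $\mathcal F_k$-measurable interval of length $10V\sqrt h/a$. The conditional density of $e^\top\xi^k$ is bounded by a constant depending on $d$, so this has conditional probability at most $1/2$ when $f_0$ is large. Successive conditioning shows that the increment test in (5c) is passed with probability at most $2^{B-N}$. By (6), this is at most $f^{-q}$ for large $f_0$. Outside this event, $\hat z_{ij}=0$.

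*Case 2: $\rho>4Vh$.* All $z^k$ lie in the ball of radius $Vh<\rho/4$ about $z^0$. On this ball the map $z\mapsto z/\|z\|$ has derivative $P_{z/\|z\|}/\|z\|$, of norm at most $2/\rho$, and second derivative $O(\rho^{-2})$. Put $X_k=-(\xi^k)^\top(g^{k+1}-g^k)$. Then

$$|X_k|\le\|g^{k+1}-g^k\|\le2V\tau/\rho.\tag{10}$$

We have $\mathbb E\xi^k=0$ and $\mathbb E[\xi^k(\xi^k)^\top]=I_d/(d+2)$, while $\operatorname{tr}P_{g^k}=d-1$. So Taylor's formula and (9) give, in a regular slot,

$$\mathbb E[X_k|\mathcal F_k]=\frac{c_d\,a\tau}{\|z^k\|}+O\!\left(\frac{V^2\tau^2}{\rho^2}\right).\tag{11}$$

Apply the Azuma–Hoeffding inequality with $c=4V\tau/\rho$ and $x=\kappa\sqrt{2(q+1)}\,N\varepsilon$. By (6), outside an event of probability at most $2f^{-q-1}\le f^{-q}$,

$$\Big|\sum_{k\text{ regular}}\big(X_k-\mathbb E[X_k|\mathcal F_k]\big)\Big|\le\frac{CV\varepsilon h}{\rho}.$$

We use (11) for the regular slots and (10) for the others. This yields

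$$\frac{\rho S}{c_d\,ah}=\frac1N\sum_{k=0}^{N-1}\frac{\rho}{\|z^k\|}+O\!\left(V\varepsilon+\frac VN+\frac{V^2\tau}{\rho}\right).$$

Here $V^2\tau/\rho\le V/(4N)$, and $1/N\le\kappa^2\varepsilon^2$ by (6). So the right-hand side equals $1+\eta$, where

$$|\eta|\le\frac{4Vh}{3\rho}+CV\varepsilon\le\frac12$$

for large $f_0$. Thus $S>0$ and $|c_dah/S-\rho|\le2\rho|\eta|$. Also $|\rho-\|z^N\||\le Vh$. If the increment test is passed, we conclude that

$$\|\hat z_{ij}-z^N\|\le CV\varepsilon(1+\rho).\tag{12}$$

If it is not passed, then $\hat z_{ij}=0$, and (10) gives $\rho<2V\sqrt h$.

*Conclusion.* With probability at least $1-f^{-q}$, either (12) holds, or $\hat z_{ij}=0$ and $\rho\le4V\sqrt h$. In the first situation, (8) follows from $\rho\le\|z^*_{ij}\|+\sqrt2\|\delta(T)\|$. In the second, the error is $\|z^N\|\le5V\sqrt h$. Moreover $\rho\le\|z^*_{ij}\|/2$ for large $f_0$, so $\|\delta(T)\|\ge\|z^*_{ij}\|/(2\sqrt2)$ by (3). The error is then at most $C\Gamma\sqrt\varepsilon\,\|\delta(T)\|$. ∎

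**Lemma 3.2 (Absence of collisions).** Let Assumption 2.1 hold and let the initial positions be distinct. Almost surely, $p_i(t)\ne p_j(t)$ for all $t\ge0$ and all $i\ne j$, whether or not $i$ and $j$ are neighbors.

*Proof.* Fix $i\ne j$, and let $t'<t''$ be consecutive points in the union of their slot endpoints. On $[t',t'')$ the vector $c=u_j-u_i$ is constant. One of the two agents draws a probe at $t'$. Conditionally on all other probes, $z_{ij}(t')$ is fixed and $c$ has a density in $\mathbb R^d$. A collision at $t\in(t',t'']$ requires

$$c=-\frac1{t-t'}\left(z_{ij}(t')+\int_{t'}^t(w_j-w_i)\,d\sigma\right).$$

As $t$ varies, the right-hand side traces a locally Lipschitz curve. This is a null set because $d\ge2$. A countable union over intervals and pairs completes the proof. ∎

### C. Stability analysis

Call a round of agent $i$ *accurate* if (8) holds for all $j\in\mathcal N_i$.

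**Lemma 3.3.** Let Assumptions 2.1 and 2.2 hold. There is $C_1\ge1$ such that, with $\Delta=C_1\Gamma\,(\varepsilon+\sqrt\varepsilon\,W)$, the following holds during any round of agent $i$ that follows an accurate one. At all times,

$$\|\hat y_i-y_i\|\le\Delta,\tag{13}$$

and at almost all times,

$$y_i^\top\dot p_i\le-(\gamma_i-\beta-a)\|y_i\|+2\Gamma\Delta.\tag{14}$$

*Proof.* Let the accurate round start at $T$, and let $t$ belong to the next round. Then $t-T\le2$, so $\varepsilon(T)\le\kappa^2\varepsilon(t)$, and (4) gives $t-T\le C\varepsilon(t)$. Hence $\delta$ varies by at most $C\Gamma(t)\varepsilon(t)$ on $[T,t]$. Inequality (13) follows from (8), (3), $\Gamma(T)\le\Gamma(t)$ and $\Gamma\sqrt\varepsilon\le C$.

If $\hat y_i\ne0$, then (13) gives

$$y_i^\top v_i\le-\gamma_i(\|\hat y_i\|-\Delta)\le-\gamma_i(\|y_i\|-2\Delta).$$

If $\hat y_i=0$, then $\|y_i\|\le\Delta$, and the outer inequality still holds. Since $\|a\xi_i+w_i\|\le a+\beta$, we obtain (14). ∎

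We can now state the main result.

**Theorem 3.1 (Stabilization of shape and scale).** Let Assumptions 2.1 and 2.2 hold, and let the initial positions be distinct. Apply the law (5) with the schedules of Section III-A and with $\bar\gamma>\beta+a$, for instance $\bar\gamma=\infty$. Suppose that $f(t)\ge t^\alpha$ for some $\alpha>0$ and all large $t$. Then, almost surely:

1. $\limsup_{t\to\infty}\|\delta(t)\|/\varepsilon(t)<\infty$. In particular, $z_{ij}\to z^*_{ij}$ and $g_{ij}\to g^*_{ij}$ for all $i\ne j$.
2. Every gain is constant after a finite time, and the inputs are bounded.
3. $\inf_{t\ge0}\min_{i\ne j}\|p_i(t)-p_j(t)\|>0$.

*Proof.* *Step 1: all late rounds are accurate.* Choose $q>1+1/\alpha$. At most $Cf(m)$ rounds start in $[m,m+1)$, and $\sum_mf(m)^{1-q}<\infty$. By Lemma 3.1 and the Borel–Cantelli lemma, almost surely only finitely many rounds are inaccurate. Fix an outcome with this property and without collisions. Then (13) and (14) hold from some time on. The numbers $\mu,\nu,K,K'$ below may depend on the outcome.

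*Step 2: a differential inequality.* Each gain is nondecreasing and has a limit $\gamma_i^\infty\in(0,\infty]$. Choose $\mu\in(0,1]$ such that every agent with $\gamma_i^\infty>\beta+a$ eventually has $\gamma_i\ge\beta+a+\mu$.

Consider an agent with $\gamma_i^\infty\le\beta+a$. Its gain never reaches $\bar\gamma$, so (5e) is executed only finitely often. Since $h\to0$, the condition $\gamma_i^8h\le1$ eventually holds. The other condition in (5e) must therefore eventually fail. Hence $\|\hat y_i(t)\|\le C\varepsilon(t)$ for large $t$, and $\|y_i\|\le C\Delta$ by (13).

For both kinds of agent, (14) now gives $y_i^\top\dot p_i\le-\mu\|y_i\|+C\Gamma\Delta$. Since $W\dot W=y^\top\dot p$, summation and (3) yield

$$W\dot W\le-\mu\sqrt\lambda\,W+C\Gamma^2\sqrt\varepsilon\,W+C\Gamma^2\varepsilon\tag{15}$$

for almost all large $t$. By (7), $\Gamma^2\sqrt\varepsilon\to0$. Put $\nu=\mu\sqrt\lambda/3$ and $K=C/\nu$. For almost all large $t$,

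$$W>K\Gamma^2\varepsilon\quad\Longrightarrow\quad\dot W\le-\nu.\tag{16}$$

*Step 3: the error in terms of the largest gain.* Since $\Gamma^2\varepsilon\to0$, (16) implies $W\le\nu$ from some time on. For large $t$, the threshold in (16) is bounded on $[t-1,t]$ by the number $K\Gamma(t)^2\varepsilon(t-1)$. Therefore

$$W(t)\le\max\{W(t-1)-\nu,\;K\Gamma(t)^2\varepsilon(t-1)\}\le\kappa K\,\Gamma(t)^2\varepsilon(t).\tag{17}$$

By (3), (7) and (13), there is $K'$ such that $\|\hat y_i(t)\|\le K'\Gamma(t)^2\varepsilon(t)$ for all $i$ and all large $t$.

*Step 4: the gains are bounded.* Suppose that $\Gamma$ jumps at a large time $t$. Then some agent executes (5e) at $t$, starting from a gain of at least $\Gamma(t)-k_\gamma$. Its round has length $h\ge\varepsilon(t)/\kappa$. The first condition in (5e) and Step 3 give

$$(\Gamma(t)-k_\gamma)^3\le\kappa K'\,\Gamma(t)^2 .$$

This bounds $\Gamma(t)$ independently of $t$. So each gain changes finitely often, and $\|u_i\|\le\gamma_i^\infty+a<\infty$. This proves claim 2. Claim 1 follows from (17) and (3).

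Finally, each distance $\|z_{ij}(t)\|$ is continuous, never vanishes by Lemma 3.2, and tends to $\|z^*_{ij}\|>0$. This proves claim 3. ∎

**Remark 3.1 (Actuator limits).** Suppose that $\|u_i\|\le U$ is required and that a bound $\beta<U$ is known. The choice $a<(U-\beta)/2$, $\bar\gamma=U-a$ respects the limit, and Theorem 3.1 applies. If $U<\beta$, opposite constant disturbances pull two agents apart under any law. So the threshold $\beta$ cannot be lowered, even with full position measurements.

**Remark 3.2.** The exceptional null set may depend on $w$ and $p(0)$. The bounds in the three claims are random. In particular, claim 3 does not provide a prescribed safety radius.

### D. A control law with a constant sampling rate

When a disturbance bound is known, a constant sampling rate gives practical stabilization with a transient bound.

**Theorem 3.2.** Let Assumptions 2.1 and 2.2 hold. Let $f$ be constant, and let $\gamma_i(0)=\bar\gamma\in(\beta+a,\infty)$ for all $i$. Put $\nu=(\bar\gamma-\beta-a)\sqrt\lambda/3$. For every $q\ge1$ there are $C$ and $f_0$ such that, for $f\ge f_0$ and any $t_*>0$, with probability at least $1-(1+t_*)f^{-q}$,

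$$W(t)\le\max\{W(0)-\nu t,\,0\}+C\varepsilon\qquad\text{for all }t\in[0,t_*].$$

On this event, $\|z_{ij}(t)\|\ge\|z^*_{ij}\|-\sqrt{2/\lambda}\,(W(0)+C\varepsilon)$ for all $i\ne j$ and $t\le t_*$.

*Proof.* At most $C(1+t_*)f$ rounds start in $[0,t_*]$. By Lemma 3.1 with exponent $q+2$, they are all accurate with the stated probability if $f_0$ is large. Every agent completes its first round by time $\kappa\varepsilon$, and until then $W\le W(0)+C\varepsilon$. Afterwards, (14) gives (15) with $\mu=\bar\gamma-\beta-a$ and constant $\Gamma$. For large $f_0$, this implies $\dot W\le-\nu$ whenever $W>C\varepsilon$. Integration gives the first bound, and (3) gives the second. ∎

## IV. Limits of bearing-only disturbance rejection

### A. Optimality of the rate

A *sampled bearing-only controller* has a deterministic, locally finite set of sampling instants. Its input $u(t)$ is a jointly measurable function of $t$, a random seed, and the bearings of all pairs at the sampling instants up to $t$, and is locally integrable in $t$. It may be centralized and may know $\beta$, $p^*$ and $p(0)$. The law (5) is of this type, with at most $Cf(m)$ sampling instants in $[m,m+1]$.

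**Theorem 4.1 (Lower bound).** Let $f\ge3$ be nondecreasing, and let $\kappa_0>0$. Consider a sampled bearing-only controller with at most $\kappa_0f(m)$ sampling instants in $[m,m+1]$ for every integer $m\ge0$. For every $\beta>0$ and every $p(0)$, there is a piecewise constant disturbance satisfying Assumption 2.1 such that, almost surely, either the input is unbounded or

$$\limsup_{t\to\infty}\frac{\|\delta(t)\|}{\varepsilon(t)}>0 .$$

*Proof.* See the Appendix. ∎

Thus, over the disturbances of Assumption 2.1, neither the exponent $1/3$ nor the logarithm in Theorem 3.1 can be improved. Taking $f$ constant shows that exact convergence with bounded inputs needs an unbounded sampling rate.

### B. Deterministic and finite-time control laws

We now allow continuous measurements. A *bearing-only controller* is any causal rule whose admissible inputs, for a given seed, depend only on time and on the history of the bearings. Suppose that $(p,u)$ is a closed-loop trajectory, and that $\tilde p$ is absolutely continuous with the same initial value and bearings as $p$. Then $(\tilde p,u)$ is a closed-loop trajectory for the disturbance $\dot{\tilde p}-u$.

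**Proposition 4.1.** Fix a bearing-only controller, an initial configuration and $\beta>0$.

1. Suppose that the controller is deterministic and that, for $w=0$, it has a trajectory with bounded input and $\delta\to0$. Then some disturbance bounded by $\beta$ gives a trajectory with $\delta\not\to0$. Some bounded disturbance gives a trajectory on which all agents meet.
2. Suppose that for $w=0$, with positive probability, $r(t)=\sigma(t)r^*$ for all large $t$, with $\sigma$ positive and bounded. Then some deterministic Lipschitz disturbance bounded by $\beta$ gives, with positive probability, a trajectory on which all agents meet.

*Proof.* For claim 1, take $\tilde p=p+\eta\,r\sin t$ with $0<\eta<1$. It has the same bearings as $p$. The corresponding disturbance is $\eta(r\cos t+\dot r\sin t)$, which is bounded by $\beta$ for small $\eta$. The error $\delta+\eta\,r\sin t$ does not tend to zero. For the second statement, take $\tilde p=p-tr$ on $[0,1]$.

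For claim 2, choose a deterministic $T$ such that, with positive probability, the stated property holds for all $t\ge T$. Let $w=0$ before $T$, and let $w(t)=-\beta\min\{t-T,1\}\,r^*/\|r^*\|$ afterwards. Put $\tilde p=p+\int_0^tw$. On the event considered, the centered part of $\tilde p$ is a multiple of $r^*$ for $t\ge T$. The coefficient is continuous, positive at $T$, and tends to $-\infty$. Until it first vanishes, $\tilde p$ has the same bearings as $p$. At that time all agents meet. ∎

By claim 2, no bearing-only law solves Problem 2.1 in finite time for all bounded disturbances. If the scale is left uncontrolled, as in [9], finite-time convergence is possible. We keep the feedback of [9, Eq. (4a)],

$$u_i=\sum_{j\in\mathcal N_i}\gamma_{ij}P_{g^*_{ij}}\operatorname{sgn}(P_{g^*_{ij}}g_{ij}),\qquad\gamma_{ij}(0)=\gamma_{ji}(0)>0,\tag{18}$$

and change its adaptation. At each integer time $m\ge1$ of a common clock, $\gamma_{ij}$ increases by $k_\gamma$ if $P_{g^*_{ij}}g_{ij}$ was nonzero somewhere in $[m-1,m]$.

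**Proposition 4.2.** Let Assumption 2.1 hold and let the target be infinitesimally bearing rigid. Along every Filippov solution under (18), after a finite time the gains are constant and

$$r(t)=s(t)\frac{r^*}{\|r^*\|},\qquad s(t)=\frac{(r^*)^\top}{\|r^*\|}\Big(r(0)+\int_0^tw\,d\sigma\Big).$$

*Proof.* Let $Rp$ stack the vectors $P_{g^*_{ij}}z_{ij}$, and let $e$ be the projection of $p$ onto $(\ker R)^\perp$. The input lies in $(\ker R)^\perp$, so it suffices to show that $e=0$ eventually. Almost everywhere,

$$\tfrac12\tfrac{d}{dt}\|e\|^2\le-\sum_{(i,j)\in\mathcal E}\gamma_{ij}\|P_{g^*_{ij}}z_{ij}\|_1+\sqrt n\,\beta\|e\| .$$

An edge with bounded gain has $P_{g^*_{ij}}z_{ij}=0$ for all large $t$. Suppose that some gains are unbounded, and let $G(t)\to\infty$ be the smallest of them. The sum above is eventually at least $G(t)\|Re\|\ge cG(t)\|e\|$, with $c>0$. So $e$ reaches zero in finite time and stays there. Then all gains stop growing, a contradiction. Hence all gains are bounded, and $Re=0$ for large $t$. ∎

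Under (1), $s(t)$ never vanishes. Proposition 4.2 then gives the finite-time conclusion of [9, Theorem 3.1] without its gain condition or displacement measurements, and that of [9, Theorem 3.2] without its separation hypothesis. It does not exclude transient collisions, and a negative $s$ gives the point-reflected shape, as in [9].

## V. An example

Take any infinitesimally bearing rigid target, such as the hexagon of [9]. Start at $p(0)=p^*$ and apply the constant disturbance $w=-br^*$, with $b>0$ arbitrarily small. Under each law of [9], $p(t)=p^*-bt\,r^*$ with $u=0$ is a closed-loop trajectory, since no bearing error appears. All agents meet at time $1/b$.

Now give one edge its desired length, and apply (5) with $\bar\gamma=\infty$. For every $b$, Theorem 3.1 shows that, almost surely, no collision occurs and the formation returns to its desired size. The error is $O((\log t)^{1/3}/t)$ for $f(t)=3+t^3$, and $O(t^{1/3}e^{-t})$ for $f(t)=3e^{3t}$.

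## VI. Conclusions

Random probing lets a leaderless formation reject, almost surely and from bearings alone, everything in a bounded disturbance except the common translation. No disturbance bound is needed, and the convergence rate has the best order that the sampling rate allows with bounded inputs.

The analysis assumes point agents, exact bearings and disturbances that do not react to the probes. Bearing noise and prescribed safety distances remain to be studied. The disturbances in Theorem 4.1 and in claim 1 of Proposition 4.1 may be discontinuous, so faster or deterministic laws are not ruled out for smoother ones.

## References

[1] S. Zhao and D. Zelazo, "Bearing rigidity and almost global bearing-only formation stabilization," *IEEE Trans. Autom. Control*, vol. 61, no. 5, pp. 1255–1268, 2016.

[2] T. T. Nguyen et al., "Bearing-constrained leader-follower formation of single-integrators with disturbance rejection: Adaptive variable-structure approaches," arXiv:2305.19353.

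[3] Z. Song, L. Liu, and G. Feng, "Bearing-only formation tracking control for Euler-Lagrange multi-agent systems without inter-agent communication," arXiv:2609.29049.

[4] Y.-B. Bae et al., "Distributed bearing-based formation control and network localization with exogenous disturbances," arXiv:2007.07458.

[5] M. Ye, B. D. O. Anderson, and C. Yu, "Bearing-only measurement self-localization, velocity consensus and formation control," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 53, no. 2, 2017.

[6] R. Spica and P. Robuffo Giordano, "Active decentralized scale estimation for bearing-based localization," in *Proc. IEEE/RSJ IROS*, 2016.

[7] Z. Tang, R. Cunha, T. Hamel, and C. Silvestre, "Bearing-only formation control under persistence of excitation," arXiv:2009.00209.

[8] T. Bouazza, Z. Tang, S. Berkane, and T. Hamel, "Leader-follower formation control with prescribed convergence rates under bearing persistence of excitation," arXiv:2609.19106.

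[9] M. H. Trinh, C. Nguyen, Q. V. Tran, and T. V. Pham, "Adaptive stabilization of a leaderless bearing-constrained formation with disturbances," arXiv:2609.06355.

[10] A. V. Goldenshluger and B. T. Polyak, "Estimation of regression parameters with arbitrary noise," *Math. Methods Statist.*, vol. 2, pp. 18–29, 1993.

[11] O. N. Granichin, "Estimating the parameters of linear regression in an arbitrary noise," *Autom. Remote Control*, vol. 63, no. 1, pp. 25–35, 2002.

[12] J. Cortés, "Finite-time convergent gradient flows with applications to network consensus," *Automatica*, vol. 42, no. 11, 2006.

[13] C. J. Stone, "Optimal global rates of convergence for nonparametric regression," *Ann. Statist.*, vol. 10, no. 4, 1982.

[14] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[15] D. Williams, *Probability with Martingales*. Cambridge University Press, 1991.

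## Appendix: Proof of Theorem 4.1

We construct a random disturbance, independent of the seed, for which the conclusion holds with probability one. By Fubini's theorem, some realization of it then has the required property for almost every seed.

*Step 1: the disturbance.* Let $\mathcal H$ be the space of centered configurations, of dimension $D=d(n-1)$. Choose a smooth function $\psi\ge0$ on $\mathcal H$, supported in the ball of radius $\beta/2$, with $\int\psi^2=1$. Put $b=\beta/(2\|r^*\|)$.

Let $(j_m)$ be a sequence of positive integers in which every positive integer occurs infinitely often. Divide $[m,m+1]$ into $\lceil j_m/\varepsilon(m)\rceil$ equal *windows*. Their length $h$ satisfies

$$\frac{\varepsilon(m)}{2j_m}\le h\le\frac{\varepsilon(m)}{j_m}.\tag{19}$$

The sampling instants divide a window into pieces with endpoints $t_0<\dots<t_N$. On $[t_k,t_{k+1})$, set

$$w=\zeta_k+\theta\,b\,r^* .$$

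Here $\zeta_k$ has density $\psi^2$, and $\theta\in\{0,1\}$ is a fair bit attached to the window. All these variables are independent, and $\|w\|\le\beta$.

At least half of the windows in $[m,m+1]$ contain at most $2\kappa_0f(m)h$ sampling instants in their interior. Call these windows *sparse*. By (19), a sparse window satisfies

$$Nh^2\le1+2\kappa_0\,j_m^{-3}\log f(m).\tag{20}$$

*Step 2: two hypotheses.* Fix integers $U\ge1$ and $j\ge b$, and consider a sparse window with $j_m=j$. Note that $bh\le1$. Let $\bar u_k$ be the projection onto $\mathcal H$ of the mean input over $[t_k,t_{k+1})$. Call the window *good* if

$$\|\bar u_k\|\le U\ \ (0\le k<N),\qquad\|\delta(t_k)\|\le\beta h/8\ \ (0\le k\le N).$$

Condition on the seed and on the disturbance variables of all earlier windows. Put

$$\ell_k=1+\theta b(t_k-t_0),\qquad x_k=r(t_k)/\ell_k .$$

Then $x_0$ is fixed. The configurations $x_k$ and $r(t_k)$ have the same bearings. So $\bar u_k$ is a function of $x_0,\dots,x_k$, and it is the same function for both values of $\theta$. From (2),

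$$\frac{x_{k+1}-x_k}{t_{k+1}-t_k}=\frac{\bar u_k+\theta b(r^*-x_k)+\zeta_k}{\ell_{k+1}}.\tag{21}$$

Given $\theta$, the window is good exactly when $(x_1,\dots,x_N)$ lies in a measurable set $G_\theta\subset\mathcal H^N$. These two sets are disjoint. Indeed, a common point would give, with $\ell=1+bh\le2$,

$$\beta h/2=(\ell-1)\|r^*\|\le\|\ell x_N-r^*\|+\ell\|x_N-r^*\|\le3\beta h/8 .$$

On either set, $\|x_k-r^*\|\le\beta h/8+\beta h/2\le\beta h$ for all $k$.

Modify (21) by projecting $\bar u_k$ onto the ball of radius $U$, and $r^*-x_k$ onto the ball of radius $\beta h$. Let $Q_\theta$ be the density of $(x_1,\dots,x_N)$ under the modified recursion. It agrees with the true density on $G_\theta$. Since $G_0\cap G_1=\emptyset$, the conditional probability $\pi$ that the window is not good satisfies

$$\pi=\frac12\int_{G_0^c}Q_0+\frac12\int_{G_1^c}Q_1\ge\frac12\int\min\{Q_0,Q_1\}\ge\frac14\left(\int\sqrt{Q_0Q_1}\right)^2.\tag{22}$$

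The last step uses the Cauchy–Schwarz inequality and $\int\max\{Q_0,Q_1\}\le2$.

*Step 3: the hypotheses are hard to distinguish.* Fix $x_0,\dots,x_k$. Let $v$ be the left-hand side of (21) minus the projected $\bar u_k$. Under the two modified recursions, $v$ has the densities

$$\psi(v)^2\qquad\text{and}\qquad\ell^D\psi(\ell v+c)^2,$$

where $\ell=1+b(t_{k+1}-t_0)$ and $c=(\ell-1)\bar u_k-b(r^*-x_k)$, with both vectors projected. Thus $0\le\ell-1\le bh$ and $\|c\|\le b(U+\beta)h$.

Since $\psi$ is smooth with compact support, the square roots of these densities differ in $L^2$ by at most a constant times $\ell-1+\|c\|$. They are unit vectors in $L^2$. So their inner product is at least $1-C_Uh^2$, where $C_U$ depends only on $U,\beta,b,\psi$.

Choose $j\ge b$ so large that $C_U/j^2\le1/2$ and $8C_U\kappa_0/j^3\le1/4$. Integrating out $x_N,\dots,x_1$ in turn gives

$$\int\sqrt{Q_0Q_1}\ge(1-C_Uh^2)^N\ge e^{-2C_UNh^2}.$$

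By (20) and (22),

$$\pi\ge\tfrac14e^{-4C_U}f(m)^{-1/4}.$$

*Step 4: infinitely many failures.* Each interval $[m,m+1]$ contains at least $1/(2\varepsilon(m))$ sparse windows. The quantity $f^{-1/4}/\varepsilon=f^{1/12}(\log f)^{-1/3}$ is bounded below by a positive constant for $f\ge3$. Since $j_m=j$ infinitely often, the sum of the conditional probabilities $\pi$ over the sparse windows with $j_m=j$ diverges. By Lévy's lemma, almost surely infinitely many of these windows are not good.

On the event that $\|u(t)\|\le U$ for almost all $t$, each such window contains a time $t$ with

$$\|\delta(t)\|>\frac{\beta h}{8}\ge\frac{\beta\,\varepsilon(m)}{16j}\ge\frac{\beta\,\varepsilon(t)}{16j}.$$

So, almost surely on this event, $\limsup_{t\to\infty}\|\delta(t)\|/\varepsilon(t)>0$. The random disturbance does not depend on $U$, and a union over all integers $U$ completes the proof. ∎
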